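# Decentralized Matrix Sensing: A Short Proof via One Indefinite Quadratic Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Maros and Scutari proved that a decentralized gradient method, started from a small Gaussian initialization, approximately recovers a positive semidefinite matrix of rank $r^\star$ from measurements spread over a network. Their result assumes a restricted isometry property (RIP), a well-connected network, a small stepsize, and a factor with $r\ge 2r^\star$ columns. We give a short, self-contained proof. A single matrix inequality for a fixed reflection shows at once that the signal grows, that it aligns with the ground truth, and that the surplus eigenvalues stay small. The proof needs no reference trajectory, no moving signal-plus-noise decomposition, and no perturbation bounds for subspaces. It also weakens the conditions on the RIP constant, the stepsize and the network, and it raises the exponent of the initialization scale in the error bound from $21/16$ to $7/4$. The initialization must still be exponentially small in the squared condition number of the ground-truth factor.

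## 1 Introduction

A network of $m$ agents wants to estimate a matrix $\bar Z^\star=\bar X\bar X^\top\in\mathbb R^{d\times d}$ of rank $r^\star\geq 1$. Agent $i$ holds $n$ measurements and the corresponding loss,

$$
y_\ell=\langle A_\ell,\bar Z^\star\rangle\quad(\ell\in\mathcal D_i),\qquad
f_i(\bar U)=\frac1{4n}\sum_{\ell\in\mathcal D_i}\big(y_\ell-\langle A_\ell,\bar U\bar U^\top\rangle\big)^2 .
\tag{1}
$$

The $A_\ell$ are fixed symmetric matrices, the sets $\mathcal D_i$ partition $[mn]$, and $\bar U\in\mathbb R^{d\times r}$. Given a gossip matrix $W=(w_{ij})$ and a stepsize $\alpha$, the agents iterate

$$
U_i^{t+1/2}=\sum_j w_{ij}U_j^t,\qquad
U_i^{t+1}=\sum_j w_{ij}\Big(U_j^{t+1/2}-\alpha\nabla f_j\big(U_j^{t+1/2}\big)\Big).
\tag{2}
$$

The main theorem of Maros and Scutari [1, Theorem 1] bounds the estimation error of (2) under the assumptions listed in the abstract. Their proof first compares the iterates with a power method. It then splits them into signal and noise along a time-varying subspace, and follows singular values and principal angles through two further inductions. We replace these steps by one induction in the semidefinite order, followed by a descent estimate.

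### 1.1 Related works

**Decentralized matrix sensing.** The model, its augmented formulation, and the idea of transferring the RIP to an in-network operator come from [1]. We know of no other proof of their theorem. We use none of their lemmas.

**Centralized matrix sensing.** From Li, Ma and Zhang [2] we take the plan of showing that the iterates stay close to rank $r^\star$. They also applied the RIP separately to a low-rank part and a part of small trace, and observed that the cubic term of the gradient acts as a contraction from the right. Stöger and Soltanolkotabi [3], whose argument [1] extends, showed that a small initialization is governed at first by the linearized iteration. This idea explains the matrix $N$ below.

Wind [4] streamlines the centralized analysis, in the harder asymmetric setting, by collecting the measurement and discretization errors into one perturbation. We do the same. His proof retains the moving decomposition, and his sensing theorem assumes bounded initial misalignment, which essentially requires $r\gtrsim d$.

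**Invariant cones.** Inequalities $KHK^\top\succeq\gamma H$ with $H$ indefinite are a standard certificate of dominance in control theory [5, 6]. Their connection with singular-value gaps of matrix products is also known [7]. Comparison in the semidefinite order is classical for Riccati equations, and is applied to Gram matrices of quadratic networks in [8]. Our contribution is to use one indefinite form in both a lower and an upper barrier for (2).

## 2 Preliminaries

### 2.1 Definitions and assumptions

We write $\|\cdot\|$ for the operator or Euclidean norm and $\sigma_k$ for the $k$-th largest singular value. Let $\kappa=\|\bar X\|/\sigma_{r^\star}(\bar X)$ and $[\bar{\mathcal A}(S)]_\ell=(mn)^{-1/2}\langle A_\ell,S\rangle$.

**Definition 1.** The operator $\bar{\mathcal A}$ has the $(\delta,k)$-RIP if $\big|\|\bar{\mathcal A}(S)\|^2-\|S\|_F^2\big|\le\delta\|S\|_F^2$ for every symmetric $S$ of rank at most $k$.

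**Assumption 1.** The matrix $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and $\rho\triangleq\|W-\mathbf 1\mathbf 1^\top/m\|<1$.

### 2.2 The augmented iteration

Stack the $U_i^t$ into $U^t\in\mathbb R^{md\times r}$, and let $Z^\star=\mathbf 1\mathbf 1^\top\otimes\bar Z^\star$. Define

$$
\mathcal W=W\otimes I_d,\qquad P=m^{-1/2}\mathbf 1\otimes I_d,\qquad \mathcal J=PP^\top,\qquad P_i=\sqrt m\,(We_i)\otimes I_d .
$$

The in-network operator is $[\mathcal A(S)]_\ell=(mn)^{-1/2}\langle A_\ell,P_i^\top SP_i\rangle$ for $\ell\in\mathcal D_i$.

Put $Z=Z^\star/m$ and $V=U^t/\sqrt m$. Then $P_i^\top V=U_i^{t+1/2}$ and $P_i^\top ZP_i=\bar Z^\star$, so one step of (2) maps $V$ to

$$
V_+=\big(\mathcal W^2+\alpha\mathcal A^*\mathcal A(Z-VV^\top)\big)V .
\tag{3}
$$

We will use that $\mathcal W\mathcal J=\mathcal J$, $\ \mathcal JZ=Z$, and $\|\mathcal W^2-\mathcal J\|=\rho^2$.

## 3 Main Result

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Let $r\ge2r^\star$ and $\bar d=\max\{d,r\}$. Suppose that $\bar{\mathcal A}$ has the $(\delta,4r^\star)$-RIP with $\delta\le c\kappa^{-2}/\sqrt{r^\star}$. Run (2) with*

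*(i) a stepsize $0<\alpha\le c\kappa^{-2}\|\bar X\|^{-2}$;*

*(ii) a gossip matrix satisfying Assumption 1 with $\rho\le c\kappa^{-2}/(m\sqrt{r^\star})$;*

*(iii) $U^0=\mu U$, where $U$ has i.i.d. centered Gaussian entries of variance $m/r$, and $\mu>0$ satisfies*

$$
\mu^2\le\frac{\|\bar X\|^2}{r}\Big(\frac{10^4\,\bar d}{r}\Big)^{-11\kappa^2}.
\tag{4}
$$

*Then, with probability at least $1-3e^{-r/250}$, there is an index*

$$
\hat t\le\hat T\triangleq1+\Big\lfloor\frac{2500}{\alpha\,\sigma_{r^\star}^2(\bar X)}\ln\frac{200\|\bar X\|^2}{\mu^2}\Big\rfloor
$$

*such that*

$$
\frac{\|U^{\hat t}(U^{\hat t})^\top-Z^\star\|_F}{\|Z^\star\|}\le700\,\bar d\,\Big(\frac{\mu}{\|\bar X\|}\Big)^{7/4}.
\tag{5}
$$

*If the right side of (5) is at most $7\sqrt{r^\star}$, one can take $\hat t=\hat T$.*

The last sentence covers every informative case, since the zero matrix has relative error at most $\sqrt{r^\star}$. The numerical constants are not optimized.

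**Comparison with [1].** The table uses units in which $\|\bar X\|=1$. We take the hypotheses and bounds of [1, Theorem 1] from Propositions 2 and 3 of its supplement, which together prove it; we have not checked them against the display in its main text. The Gaussian norm estimate used there presupposes $r\lesssim d$, so we write $\bar d$ for $d$.

| | Maros–Scutari [1] | Theorem 1 |
|---|---|---|
| RIP order | $4(r^\star+1)$ | $4r^\star$ |
| $\delta\lesssim$ | $\kappa^{-4}/\sqrt{r^\star}$ | $\kappa^{-2}/\sqrt{r^\star}$ |
| $\alpha\lesssim$ | $\kappa^{-4}$ | $\kappa^{-2}$ |
| $\rho\lesssim$ | $\delta\kappa^{-2}/(m^{5/2}\sqrt{r^\star})$, among other conditions | $\kappa^{-2}/(m\sqrt{r^\star})$ |
| $\mu^2\lesssim$ | $r^{1/2}\bar d^{-3/2}(\kappa^4\bar d/r)^{-48\kappa^2}$, among other conditions | as in (4) |
| iterations | $O(\alpha^{-1}\kappa^2\ln(1/\mu))$ | $O(\alpha^{-1}\kappa^2\ln(1/\mu))$ |
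| error bound | of order at least $r^{7/8}\kappa^{-3/16}\mu^{21/16}$ | $700\,\bar d\mu^{7/4}$ |
| failure probability | $O(e^{-\Omega(r)})$ | $3e^{-r/250}$ |

The condition of [1] on $\mu$, with a small enough universal constant, implies (4). Indeed, $r^{1/2}\bar d^{-3/2}\le1/r$ and $\sup_{\kappa\ge1}(10^{44}\kappa^{-192})^{\kappa^2}<\infty$. It also gives $\mu^2\le r^{-1}(\kappa\bar d/r)^{-48}$, whence

$$
\bar d\mu^{7/4}=\big(\bar d\mu^{7/16}\big)\mu^{21/16}\le r^{25/32}\kappa^{-1}\mu^{21/16}.
$$

Thus Theorem 1 contains the guarantee in the middle column.

### 3.1 Outline of the proof

Let $\Pi$ be the orthogonal projector onto the range of $Z$, and let

$$H=2\Pi-I .$$

One iteration sends $Y=VV^\top$ to a matrix between $K(Y-2\alpha Y^2)K^\top$ and $KYK^\top$, where $K$ is close to $\mathcal W^2+\alpha Z$. Because $H$ is indefinite, $KHK^\top\succeq\gamma H$ carries different information for different rates $\gamma$.

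- **A fast rate** propagates $Y\succeq sH$ with rapidly growing $s$. This one inequality expresses both the strength and the alignment of the signal. A slowly growing correction term accounts for the unaligned start.
- **A slow rate** propagates $Y\preceq L-bH$ with $\operatorname{rank}L\le r^\star$ and slowly growing $b$. So at most $r^\star$ eigenvalues of $Y$ exceed $b$.

Phase I establishes the two barriers. Phase II deduces that, once $s$ is large, the error contracts until it is of order $rb$.

## A Preliminaries: Conventions and the In-Network RIP

Replacing $(\bar X,U^t,\mu,\alpha)$ by $(\bar X/\|\bar X\|,\,U^t/\|\bar X\|,\,\mu/\|\bar X\|,\,\alpha\|\bar X\|^2)$, we may assume $\|\bar X\|=1$. Set

$$
\lambda=\kappa^{-2},\qquad\varepsilon=c\lambda,\qquad\eta=\varepsilon/\sqrt{r^\star},\qquad\theta_0=1/20000 .
$$

The nonzero eigenvalues of $Z$ lie in $[\lambda,1]$. The hypotheses of Theorem 1, in force from now on, give $\alpha\le\varepsilon$, $\delta\le\eta$ and $m\rho\le\eta$.

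Constants in $O(\cdot)$ are universal and **do not depend on $c$**. We choose $c$ last, so a term $O(\varepsilon)$ can be made smaller than any fixed multiple of $\lambda$.

Define the linear map $\mathcal E(S)=\mathcal A^*\mathcal A(S)-\mathcal JS\mathcal J$. The next lemma is proved in Appendix E.

**Lemma 1.** *For any $W$ satisfying Assumption 1 with $\sqrt m\,\rho\le\eta$:*

*(i) $\|\mathcal E(S)\|\le9\eta\|S\|_F$ if $S$ is symmetric of rank at most $2r^\star$;*

*(ii) $\|\mathcal E(S)\|\le9\eta\operatorname{tr}S$ if $S\succeq0$.*

For $Y\succeq0$, let $Q$ project onto $r^\star$ leading eigenvectors of $Y$, and let $\tau=\operatorname{tr}(Y(I-Q))$. Call $Y$ **admissible** if $\|Y\|\le4$ and $\tau\le\sqrt{r^\star}$. An admissible $Y$ has $\|Y\|_F\le5\sqrt{r^\star}$. Applying Lemma 1 with $Y=YQ+Y(I-Q)$ gives

$$
\|\mathcal E(Z)\|\le9\varepsilon,\qquad
\|\mathcal E(Y)\|\le45\varepsilon\min\{1,\operatorname{tr}Y\},\qquad
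\|\mathcal E(Z-Y)\|\le9\eta\big(\|Z-Y\|_F+2\tau\big).
\tag{6}
$$

The linearization of (3) at the origin is the deterministic symmetric matrix

$$
M=M_0+\alpha\mathcal E(Z),\qquad M_0=\mathcal W^2+\alpha Z .
$$

The matrix $M_0$ commutes with $\Pi$. Its eigenvalues lie in $[1+\alpha\lambda,1+\alpha]$ on the range of $\Pi$, and in $[0,1]$ on the kernel. By (6) and Weyl's inequality, the top $r^\star$ eigenvalues of $M$ are at least $1$, and the others have modulus at most $1+9\alpha\varepsilon$. Let $N$ be the orthogonal projector onto the span of the eigenvectors for these other eigenvalues.

## B Proof of Theorem 1

We count time from the first iterate and write $V_t=U^{t+1}/\sqrt m$, $\ Y_t=V_tV_t^\top$ and $\Delta_t=Z-Y_t$. The left side of (5) is then $\|\Delta_{\hat t-1}\|_F$. In one-step statements we drop the index $t$ and mark the next iterate by $+$. The supporting lemmas are proved in Appendices C and D.

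### B.1 Phase I

#### B.1.1 Step 1: One iteration in the semidefinite order

**Lemma 2.** *If $Y$ is admissible, then $\|Y_+\|\le4$, and there is a matrix $K$ with $\|K\|\le1+2\alpha$ such that*

$$
K(Y-2\alpha Y^2)K^\top\preceq Y_+\preceq KYK^\top,
\tag{7}
$$

$$
\|K-M\|=O\big(\alpha\varepsilon\min\{1,\operatorname{tr}Y\}\big),
\tag{8}
$$

$$
KHK^\top\succeq(1+\theta\alpha\lambda)H+\tfrac12\theta\alpha\lambda I\qquad\text{for all }\theta\in[\theta_0,1].
\tag{9}
$$

#### B.1.2 Step 2: Propagating the barriers

Suppose that $s_0,b_0>0$ satisfy

$$
s_0I-b_0N\preceq Y_0\preceq b_0I,\qquad q\triangleq b_0/s_0\ge200,\qquad rs_0\le q^{-11/\lambda}.
\tag{10}
$$

Define

$$
s_t=\min\Big\{s_0(1+\alpha\lambda)^t,\frac\lambda{100}\Big\},\qquad
b_t=b_0(1+\theta_0\alpha\lambda)^t,\qquad
T=\Big\lfloor\frac{2500\ln(1/s_0)}{\alpha\lambda}\Big\rfloor,\qquad
\beta=qs_0^{7/8}.
$$

Since $q^{1/\lambda}\ge qe^{1/\lambda-1}\ge q/\lambda$, we have for $t\le T$

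$$
b_t\le b_0s_0^{-1/8}=\beta\le q^{-1/\lambda}\le\lambda/200 .
\tag{11}
$$

**Proposition 1.** *Assume (10) and $r\beta\le\sqrt{r^\star}$. For $0\le t\le T$ there is a symmetric $L_t$ of rank at most $r^\star$ such that*

$$
s_tH-b_tN\ \preceq\ Y_t\ \preceq\ L_t-b_tH,\qquad\|Y_t\|\le\min\{4,\,b_0e^{4\alpha t}\}.
\tag{12}
$$

*Moreover, $Y_t$ is admissible, with $\tau_t\le r\beta$.*

*Proof.* The last claim follows from (12). The quadratic form of $Y_t$ is at most $b_t\|x\|^2$ on $\ker L_t$, so at most $r^\star$ eigenvalues of $Y_t$ exceed $b_t$. As $\operatorname{rank}Y_t\le r$, we get $\tau_t\le rb_t\le r\beta$.

At $t=0$, (12) holds with $L_0=2b_0\Pi$. Assume it at some $t<T$, drop the index, and take $K$ from Lemma 2. The norm bound at $t+1$ follows from that lemma, since $(1+2\alpha)^2\le e^{4\alpha}$.

*Upper barrier.* By (7), and (9) with $\theta=\theta_0$,

$$
Y_+\preceq KLK^\top-bKHK^\top\preceq KLK^\top-b_+H .
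$$

So we may take $L_+=KLK^\top$.

*Lower barrier.* Let $B=sH-bN$ and $D=Y-B$. Then $\|B\|\le s+b\le1$ and $0\preceq D\preceq5I$. Since $Y^2\preceq2B^2+2D^2$,

$$
Y-2\alpha Y^2\succeq B-4\alpha B^2+(D-4\alpha D^2)\succeq B-4\alpha(s+b)^2I .
$$

Also $MNM\preceq(1+9\alpha\varepsilon)^2N\preceq(1+\theta_0\alpha\lambda)N$. Hence (7), (8), and (9) with $\theta=1$ give

$$
Y_+\succeq(1+\alpha\lambda)sH-b_+N+\alpha\Big[\frac{\lambda s}2-5(s+b)^2-O(\varepsilon)\,b\min\{1,\operatorname{tr}Y\}\Big]I .
$$

Because $s\le\lambda/100$, the bracket is nonnegative provided that

$$
b^2\le\lambda s/100\qquad\text{and}\qquad b\min\{1,\operatorname{tr}Y\}\le s .
\tag{13}
$$

If $b\le s$, then (13) is immediate. If $b>s$, then (11) shows that $s=s_0(1+\alpha\lambda)^t$, and so $1<b/s\le qe^{-\alpha\lambda t/2}$. This gives $b\le qs$ and $e^{4\alpha t}\le q^{8/\lambda}$. Both $b$ and $\operatorname{tr}Y$ are at most $rb_0e^{4\alpha t}$, so by (10) and (11),

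$$
b\max\{b,\operatorname{tr}Y\}\le qs\cdot rs_0q^{1+8/\lambda}\le sq^{-1/\lambda}\le\lambda s/200 .
$$

Thus (13) holds in both cases.

Finally, let $\nu=s_+/((1+\alpha\lambda)s)\le1$. Since $Y_+$ and $N$ are positive semidefinite, $Y_+\succeq\nu Y_+\succeq s_+H-b_+N$. ∎

#### B.1.3 Step 3: Gaussian initialization

**Lemma 3.** *With probability at least $1-3e^{-r/250}$, condition (10) holds with $s_0=\mu^2/200$ and $b_0=50\mu^2\bar d/r$, that is, with $q=10^4\bar d/r$.*

### B.2 Phase II

#### B.2.1 Step 1: Descent

**Lemma 4.** *If $Y$ is admissible, then*

$$
\|\Delta_+\|_F^2\le\|\Delta\|_F^2-2\alpha\|\Delta V\|_F^2+O(\alpha\varepsilon)\big(\|\Delta\|_F^2+\tau^2\big).
$$

#### B.2.2 Step 2: From the lower barrier to contraction

**Lemma 5.** *If $Y=VV^\top\succeq sH-\frac s2I$ for some $s>0$, then $\|\Delta V\|_F^2\ge\frac s{10}\big(\|\Delta\|_F^2-4\tau^2\big)$.*

When both lemmas apply with $s=\lambda/100$, we bound the factor $O(\alpha\varepsilon)$ by $\alpha\lambda/1000$ and obtain

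$$
\|\Delta_+\|_F^2\le\Big(1-\frac{\alpha\lambda}{1000}\Big)\|\Delta\|_F^2+\frac{\alpha\lambda}{1000}\cdot9\tau^2 .
\tag{14}
$$

#### B.2.3 Summary

Work on the event of Lemma 3. Then $\hat T=T+1$. Since $200^{7/8}>100$, we also have $r\beta\le100\,\bar d\mu^{7/4}$. It therefore suffices to reach an error of $7r\beta$.

If $r\beta>\sqrt{r^\star}$, then already $\|\Delta_0\|_F\le\sqrt{r^\star}+rb_0\le2r\beta$. This case cannot occur when the right side of (5) is at most $7\sqrt{r^\star}$.

Otherwise Proposition 1 applies. Let $t_1=\lceil2\ln(1/s_0)/(\alpha\lambda)\rceil$. For $t_1\le t\le T$ we have $s_t=\lambda/100$, and $b_t\le s_t/2$ by (11). So (14) holds at these times, with $\tau_t\le r\beta$. Since $\|\Delta_{t_1}\|_F\le6\sqrt{r^\star}$ and $T-t_1\ge2000\ln(1/s_0)/(\alpha\lambda)$,

$$
\|\Delta_T\|_F^2\le36r^\star s_0^2+9(r\beta)^2\le(7r\beta)^2 .
$$

This proves Theorem 1. ∎

## C Proofs of the Lemmas of Phase I

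### C.1 Proof of Lemma 2

By (3), $V_+=(M-\alpha\mathcal JY\mathcal J-\alpha\mathcal E(Y))V$. Define

$$
K=\big(M-\alpha\mathcal JY\mathcal J-\alpha\mathcal E(Y)\big)(I-\alpha Y\mathcal J)^{-1},\qquad R=V^\top\mathcal JV .
$$

The inverse exists and has norm at most $2$. Then $V_+=KV(I-\alpha R)$. Since $0\preceq R\preceq V^\top V\preceq4I$, we have $I-2\alpha V^\top V\preceq(I-\alpha R)^2\preceq I$. This gives (7).

Next,

$$
K-M=\alpha\big((M-\mathcal J)Y\mathcal J-\mathcal E(Y)\big)(I-\alpha Y\mathcal J)^{-1}.
$$

Here $\|M-\mathcal J\|\le\rho^2+\alpha+9\alpha\varepsilon\le2\varepsilon$ and $\|Y\|\le4\min\{1,\operatorname{tr}Y\}$, so (6) gives (8). In particular $\|K-M_0\|=O(\alpha\varepsilon)$, and so $\|K\|\le1+2\alpha$.

The eigenvalue bounds for $M_0$, together with $H+I=2\Pi\succeq0$, give

$$
M_0HM_0\succeq(1+2\alpha\lambda)\Pi-(I-\Pi)=H+\alpha\lambda(H+I)\succeq(1+\theta\alpha\lambda)H+\theta\alpha\lambda I .
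$$

As $\|KHK^\top-M_0HM_0\|=O(\alpha\varepsilon)\le\theta_0\alpha\lambda/2$, this proves (9).

For the norm bound, write

$$
V_+=\tilde V+\alpha\big(Z+\mathcal E(Z-Y)\big)V,\qquad\tilde V=\mathcal JV(I-\alpha R)+(\mathcal W^2-\mathcal J)V .
$$

By (6), $\|\mathcal E(Z-Y)\|\le54\varepsilon\le1$, so $\|V_+-\tilde V\|\le4\alpha$. The two summands of $\tilde V$ have orthogonal column spaces. Moreover, $x(1-\alpha x)^2\le x-\alpha x^2\le(1-8\alpha)x+16\alpha$ on $[0,4]$, and $\rho^4\le1-8\alpha$. Therefore

$$
\tilde V^\top\tilde V\preceq R(I-\alpha R)^2+\rho^4(V^\top V-R)\preceq(1-8\alpha)V^\top V+16\alpha I\preceq(2-4\alpha)^2I .
$$

Hence $\|V_+\|\le2$. ∎

### C.2 Proof of Lemma 3

The two scalar conditions in (10) follow from $\bar d\ge r$ and (4). For the matrix inequalities we use the following standard fact [9, Theorem II.13]. If $\Omega$ is a $k\times l$ standard Gaussian matrix with $k\ge l$, then for $x>0$ each of the events

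$$
\|\Omega\|>\sqrt k+\sqrt l+x,\qquad\sigma_l(\Omega)<\sqrt k-\sqrt l-x
$$

has probability at most $e^{-x^2/2}$.

Let $\omega=\bar d/r$ and $V=U^0/\sqrt m$. The entries of $V$ have variance $\mu^2/r$. The projectors $I-N$ and $\mathcal J$ are deterministic, of ranks $r^\star\le r/2$ and $d$. Take $x=0.09\sqrt r$ for the first bound below and $x=\sqrt r$ for the other two. With probability at least $1-3e^{-r/250}$,

$$
\sigma_{r^\star}\big((I-N)V\big)\ge\mu/5,\qquad\|\mathcal JV\|\le3\mu\sqrt\omega,\qquad\|V\|\le3\mu\sqrt{m\omega}.
$$

We now show that the first iteration removes the factor $\sqrt m$. Let $\Gamma=\mathcal J+m^{-1/2}(I-\mathcal J)$ and $V'=\Gamma V$, so that $\|V'\|\le6\mu\sqrt\omega$. Let $\mathcal W'$, $P_i'$, $\mathcal A'$ and $M'$ be built from the gossip matrix

$$
W'=\mathbf 1\mathbf 1^\top/m+\sqrt m\,\big(W-\mathbf 1\mathbf 1^\top/m\big).
$$

Lemma 1 applies to $W'$ because $m\rho\le\eta$. In particular $\|M'\|\le1.1$.

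We have $\mathcal W=\Gamma\mathcal W'=\mathcal W'\Gamma$, $\ P_i=\Gamma P_i'$ and $\Gamma Z\Gamma=Z$. Hence $\mathcal A(S)=\mathcal A'(\Gamma S\Gamma)$, and (3) becomes

$$
V_0=MV-\alpha\Gamma\,\mathcal A'^*\mathcal A'(V'V'^\top)\,V',\qquad MV=\Gamma M'V' .
$$

By Lemma 1(ii) and (4), the cubic term has norm at most $2r\|V'\|^3\le432\,r\mu^3\omega^{3/2}\le\mu/10$. The matrix $M$ commutes with $I-N$, and its eigenvalues on the range of $I-N$ are at least $1$. It follows that

$$
\|V_0\|\le7\mu\sqrt\omega,\qquad\sigma_{r^\star}\big((I-N)V_0\big)\ge\mu/10 .
$$

The first bound gives $Y_0\preceq b_0I$. For every vector $x$, the two bounds together give

$$
\|V_0^\top x\|^2\ge\tfrac12\|V_0^\top(I-N)x\|^2-\|V_0^\top Nx\|^2\ge s_0\|x\|^2-(s_0+49\mu^2\omega)\|Nx\|^2 .
$$

Since $s_0+49\mu^2\omega\le b_0$, we conclude that $Y_0\succeq s_0I-b_0N$. ∎

## D Proofs of the Lemmas of Phase II

### D.1 Proof of Lemma 4

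Put $\Delta_\parallel=\mathcal J\Delta\mathcal J$, $\ \Delta_\perp=\Delta-\Delta_\parallel$, $\ G=\Delta_\parallel+\mathcal E(\Delta)$ and $\xi=\|\Delta\|_F+\tau$. Since $V_+=(\mathcal W^2+\alpha G)V$ and $\mathcal W^2Z\mathcal W^2=Z$,

$$
\Delta_+=\mathcal W^2\Delta\mathcal W^2-\alpha F,\qquad F=GY\mathcal W^2+\mathcal W^2YG+\alpha GYG .
$$

By (6), $\|G\|=O(1)$ and $\|\mathcal E(\Delta)Y\|_F\le18\eta\xi\cdot5\sqrt{r^\star}=O(\varepsilon\xi)$. So $\|GY\|_F$ and $\|F\|_F$ are $O(\xi)$. Since $\alpha$ and $\|\mathcal W^2-\mathcal J\|$ are at most $\varepsilon$,

$$
\|F-\Delta_\parallel Y\mathcal J-\mathcal JY\Delta_\parallel\|_F=O(\varepsilon\xi),\qquad\|\mathcal W^2\Delta\mathcal W^2-\Delta_\parallel\|_F=O(\varepsilon\xi).
$$

Expanding the square gives

$$
\|\Delta_+\|_F^2=\|\mathcal W^2\Delta\mathcal W^2\|_F^2-4\alpha\|\Delta_\parallel V\|_F^2+O(\alpha\varepsilon\xi^2).
$$

In an eigenbasis of $\mathcal W$, the map $\Delta\mapsto\mathcal W^2\Delta\mathcal W^2$ fixes the block $\Delta_\parallel$ and multiplies every other entry by a number in $[0,\rho^2]$. Hence

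$$
\|\mathcal W^2\Delta\mathcal W^2\|_F^2\le\|\Delta\|_F^2-\tfrac12\|\Delta_\perp\|_F^2 .
$$

Finally, $\|V\|\le2$ gives $4\|\Delta_\parallel V\|_F^2\ge2\|\Delta V\|_F^2-16\|\Delta_\perp\|_F^2$. The lemma follows because $16\alpha\le\frac12$. ∎

### D.2 Proof of Lemma 5

The hypothesis reads $Y\succeq\frac s2I-2s(I-\Pi)$. Testing it on the range of $\Pi$ shows that $Y$ has $r^\star$ eigenvalues that are at least $s/2$, so also $Y\succeq\frac s2Q$. For $g=\|\Delta V\|_F^2=\operatorname{tr}(\Delta Y\Delta)$, these two bounds give

$$
g\ge\tfrac s2\|\Delta\|_F^2-2s\|(I-\Pi)\Delta\|_F^2,\qquad g\ge\tfrac s2\|\Delta Q\|_F^2 .
$$

Since $(I-\Pi)\Delta(I-Q)=-(I-\Pi)Y(I-Q)$ has Frobenius norm at most $\tau$,

$$
\|(I-\Pi)\Delta\|_F^2\le\|\Delta Q\|_F^2+\tau^2\le2g/s+\tau^2 .
$$

Substituting this into the first bound yields $5g\ge\frac s2\big(\|\Delta\|_F^2-4\tau^2\big)$. ∎

## E Proof of the In-Network RIP (Lemma 1)

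Let $F_i=P_i-P$. Then $\sum_iF_iF_i^\top=m(\mathcal W-\mathcal J)^2\preceq\eta^2I$, and in particular $\|P_i\|\le1+\eta$. For $S$ as in (i), the symmetric matrix

$$
S_i=P_i^\top SP_i-P^\top SP=F_i^\top SP_i+P^\top SF_i
$$

has rank at most $4r^\star$, and $\|S_i\|_F\le(2+\eta)\|SF_i\|_F$. Bounding each agent's sum of squares by the sum over all measurements, we get

$$
\|\mathcal A(S)-\bar{\mathcal A}(P^\top SP)\|^2\le\sum_i\|\bar{\mathcal A}(S_i)\|^2\le(1+\eta)(2+\eta)^2\eta^2\|S\|_F^2\le9\eta^2\|S\|_F^2 .
\tag{15}
$$

Let $x$ be a unit vector, and put $B=P^\top SP$ and $C=P^\top xx^\top P$. Then

$$
x^\top\mathcal E(S)x=\langle\mathcal A(S),\mathcal A(xx^\top)\rangle-\langle B,C\rangle .
$$

Apply (15) to $S$ and to $xx^\top$. The first inner product then differs from $\langle\bar{\mathcal A}(B),\bar{\mathcal A}(C)\rangle$ by at most $(6\eta\sqrt{1+\eta}+9\eta^2)\|S\|_F\le8\eta\|S\|_F$.

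We finish with the usual polarization argument [10]. If $B$ and $C$ are nonzero, apply the RIP to $B/\|B\|_F\pm C/\|C\|_F$ and subtract. This gives

$$
\big|\langle\bar{\mathcal A}(B),\bar{\mathcal A}(C)\rangle-\langle B,C\rangle\big|\le\delta\|B\|_F\|C\|_F\le\eta\|S\|_F,
$$

which also holds if $B$ or $C$ vanishes. Since $\mathcal E(S)$ is symmetric, (i) follows. For (ii), apply (i) to each term of a spectral decomposition of $S$. ∎
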